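# The Exact Margin of Strong Additive Faithfulness and Its Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform consistency theorem of Lee, Liu, Li, and Zhao (2020) for learning a directed acyclic graph (DAG) assumes strong additive faithfulness: the normalized additive conditional covariance operator vanishes on d-separated triplets and has norm above a margin $\lambda$ on all others. We determine when this assumption can hold. For a strictly positive definite kernel and $0<\lambda<1$, a DAG admits such a distribution if and only if $\lambda<1/2$ or the DAG has no v-structure. The size and degrees of the graph play no role. We then ask how many features per vertex are needed. For fixed $\lambda<1/2$ and a random DAG with $p$ vertices and constant mean degree $c$, the answer is, with probability tending to one, at most polynomial in $p$ if $c<1$ and $e^{\Theta(p)}$ if $c>1$. The lower bound holds for every kernel and every distribution with this margin. It also bounds the sample size at which the estimators of Lee et al. can approximate all the operators within $\lambda/2$. For fixed $1/2<\lambda<1$, if the kernel may be chosen freely, the worst DAG admitting the margin needs $p^{2+o(1)}$ features.

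**Keywords:** additive conditional independence, directed acyclic graph, normalized additive conditional covariance operator, phase transition, strong additive faithfulness

## 1. Introduction

Constraint-based causal learning recovers a DAG by deciding which conditional dependences are zero. To control errors uniformly, one needs the nonzero dependences to be bounded away from zero. For Gaussian data this is the strong faithfulness condition of Zhang and Spirtes (2003). Uhler et al. (2013) showed that it excludes most of the parameter space, even on simple graphs.

Lee, Liu, Li, and Zhao (2020) proposed a nonparametric alternative based on the additive conditional independence of Li, Chun, and Zhao (2014). They measure dependence by the *normalized additive conditional covariance operator* (NACCO), which uses only one-dimensional kernels. Their Theorem 24 gives uniform consistency under two hypotheses. The first is *strong additive faithfulness* (SAF), under which the NACCO has norm above $\lambda$ on every d-connected triplet. The second is that the NACCO is estimated uniformly well. From a simulation with three vertices and a quadratic kernel, they argue that SAF is less restrictive than its linear counterpart.

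This leaves two questions. How large can $\lambda$ be on a given graph? And are the two hypotheses compatible on the large networks for which the method is intended?

### 1.1. Our results and contributions

We answer the first question exactly. For the Gaussian kernel, or any other strictly positive definite kernel, the supremum of the attainable margins is $1/2$ if the DAG has a v-structure and $1$ otherwise (Theorem 6). Margins arbitrarily close to these values are attained by strictly positive distributions on finite product sets, which satisfy Assumptions 1–3 of Lee et al.

The answer to the second question is largely negative. Consider the random DAG used in their simulations, with edge probability $c/p$. If $c>1$, there is $\delta>0$ such that, with probability tending to one, every kernel and every distribution satisfying SAF with margin $\lambda$ have the following properties (Theorem 14).

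- Some vertex has a function space of dimension at least $\lambda^2e^{\delta p}$.
- Some pair of variables has mean square contingency at least $\lambda^2e^{\delta p}/p^2$.
- The estimators of Lee et al. cannot approximate all NACCOs within $\lambda/2$ from fewer than $\frac34\lambda^2e^{\delta p}$ observations.

For fixed $\lambda<1/2$, the order $e^{\Theta(p)}$ of the dimension and the threshold $c=1$ are both sharp. In particular, a polynomial kernel of fixed degree allows only exponentially small margins when $c>1$.

Finally, the exponential cost requires v-structures. Without them, $O(p^2\log p)$ features of a suitable kernel give any margin below one. For margins above $1/2$, this is optimal in the worst case up to the logarithm (Theorem 15).

### 1.2. Related work

Geiger and Pearl (1990) proved the completeness of d-separation by building a distribution around one active path and taking products of such distributions. Meek (1995) and Boeken, Forré, and Mooij (2024) showed that ordinary faithfulness is typical. These results are qualitative. We borrow the idea of using one path for each triplet, but products do not preserve additive conditional independence. We place the paths on rare events instead. The sensitivity of maximal correlation (Rényi, 1959) to rare events is well known. Our task is to exploit it while keeping every required operator exactly zero.

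The closest quantitative work is that of Uhler et al. (2013) and Lin et al. (2014), who study the volume of the Gaussian parameters that violate strong faithfulness. A volume bound leaves open whether well-chosen parameters satisfy the condition, whereas our impossibility results cover every distribution. Chaudhuri and Richardson (2003) compare the strength of dependence under different conditioning sets in singly connected Gaussian DAGs. We know of no published determination of the attainable SAF margin or of its cost.

Two techniques come from other fields. Our random graph argument adapts the depth-first search of Krivelevich and Sudakov (2013); see Draganić, Glock, and Krivelevich (2022) for a version that finds induced paths. The construction for DAGs without v-structures uses additive secret sharing, in the spirit of Ito, Saito, and Nishizeki (1987).

### 1.3. Organization of the paper

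Section 2 expresses the NACCO through projections. Section 3 finds the exact margin. Section 4 develops the lower bounds, and Section 5 applies them to random DAGs. Section 6 treats margins above $1/2$. Section 7 discusses the scope of the results. The proofs are in the Appendix.

## 2. Strong additive faithfulness

### 2.1. Graphs

Let $\mathsf G$ be a DAG on $\mathsf V=\{1,\dots,p\}$ with at least one edge, numbered so that $a\to b$ implies $a<b$. We write $\mathrm{pa}$ and $\mathrm{ch}$ for parents and children. The sets $\mathrm{An}(B)$ and $\mathrm{De}(B)$ of ancestors and descendants include $B$. Paths and walks may traverse edges in either direction, and a path has distinct vertices. A v-structure is a path $i\to k\leftarrow j$ with $i,j$ nonadjacent.

A triplet $(i,j,S)$ consists of distinct vertices $i,j$ and a set $S\subseteq\mathsf V\setminus\{i,j\}$. It is *d-connected* if some path from $i$ to $j$ has all its colliders in $\mathrm{An}(S)$ and none of its noncolliders in $S$. Otherwise it is *d-separated*. Every vertex of a d-connecting path lies in $\mathrm{An}(S\cup\{i,j\})$.

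### 2.2. The NACCO as a product of projections

Let $X=(X^1,\dots,X^p)$ have distribution $P$. Let $\kappa$ be a kernel with reproducing kernel Hilbert space $\mathscr H$ and $E\kappa(X^i,X^i)<\infty$ for all $i$. Define $L_i$ as the closure in $L_2(P)$ of
$$\{f(X^i)-Ef(X^i):f\in\mathscr H\}.$$
Let $L_S$ be the closure of $\sum_{s\in S}L_s$, and let $\Pi_S$ be the orthogonal projection onto $L_S$. We call $\max_i\dim L_i$ the *number of features*.

In terms of correlation operators, Lee et al. (2020, Definition 6) define the NACCO as
$$R_{X^iX^j}-R_{X^iX^S}R_{X^SX^S}^{-1}R_{X^SX^j}.$$
If $\Sigma_{X^iX^i}$ is the covariance operator of $X^i$, the map $f(X^i)-Ef(X^i)\mapsto\Sigma_{X^iX^i}^{1/2}f$ extends to a unitary map from $L_i$ onto $\overline{\mathrm{ran}}\,\Sigma_{X^iX^i}$. Under these maps $R_{X^iX^j}$ becomes $\Pi_i\Pi_j$. Likewise $R_{X^SX^S}$ becomes $J^*J$, where $J:\bigoplus_{s\in S}L_s\to L_2(P)$ adds the components. Since $J(J^*J)^{-1}J^*=\Pi_S$, the NACCO is identified with
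$$R_{ij|S}=\Pi_i(I-\Pi_S)\Pi_j. \tag{1}$$
We work with (1), which needs no invertibility assumption. Clearly $\|R_{ij|S}\|\le1$.

**Definition 1** (Lee et al., 2020, Definition 23) *The distribution $P$ is additively Markov with respect to $\mathsf G$ if $R_{ij|S}=0$ for every d-separated triplet. It is $\lambda$-SAF if, in addition, $\|R_{ij|S}\|>\lambda$ for every d-connected triplet.*

**Definition 2** *A distribution is regular with $m+1$ states if it has a strictly positive mass function on $\{0,\dots,m\}^p$.*

For a regular distribution, the spaces $L_i$ are finite-dimensional and linearly independent. Hence $R_{X^SX^S}$ is invertible and Assumptions 1–3 of Lee et al. hold. If $\kappa$ is strictly positive definite, $L_i$ consists of all centered functions of $X^i$ and has dimension $m$.

We shall use a form of Buzano's (1974) inequality. If $\Pi$ is an orthogonal projection and $\|f\|,\|g\|\le1$, then
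$$\langle f,(I-\Pi)g\rangle=\tfrac12\langle f,g\rangle+\tfrac12\langle f,(I-2\Pi)g\rangle\le\tfrac12\langle f,g\rangle+\tfrac12, \tag{2}$$
because $I-2\Pi$ is an isometry.

## 3. The exact margin

Inequality (2) limits the margin to $1/2$ at a v-structure. We show that there is no other obstruction.

One would like to build a model for each d-connected triplet and take their independent product. This fails. Suppose two independent signs travel from $u$ to $v$, one along $u\to a\to v$ and the other along $u\to b\to v$. Their product is visible at both $u$ and $v$, but it is orthogonal to every additive function of $(X^a,X^b)$. The additive Markov condition is therefore violated. We need to combine the models without creating such products.

### 3.1. Routes and configurations

In a walk $(w_0,\dots,w_r)$, position $t$ is a *collider* if $w_{t-1}\to w_t\leftarrow w_{t+1}$. The walk is *open given $S$* if $w_t\in S$ holds exactly at the collider positions. These positions cut the walk into *segments*, with consecutive segments sharing a collider. A *route* is a walk with distinct ends in which no segment repeats a vertex.

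**Lemma 3** *If $(i,j,S)$ is d-connected, some route from $i$ to $j$ is open given $S$ and visits each vertex at most twice. If $\mathsf G$ has no v-structure, then $(i,j,S)$ is d-connected if and only if some path from $i$ to $j$ avoids $S$, and the route can be taken to be a path without colliders.*

Give each vertex $m$ *labels*, which stand for its nonzero states. A *configuration* is a set of labels containing at most one label of each vertex. Configurations thus correspond to points of $\{0,\dots,m\}^p$.

Let $\mu$ be a finite measure on configurations. Let $z_a\in L_2(\mu)$ be the indicator that label $a$ is present, and let $K_v$ be the span of the $z_a$ over the labels of $v$. These functions are not centered, so models that use disjoint sets of labels are orthogonal and can simply be added. The next lemma shows that a probability distribution reproduces this uncentered geometry exactly.

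**Lemma 4** *Suppose $\kappa$ is strictly positive definite and $\mu$ gives positive mass to every configuration with exactly one label. Then there are a regular distribution with $m+1$ states and a linear isometry from $\sum_vK_v$ onto $L_{\mathsf V}$ that maps each $K_v$ onto $L_v$.*

### 3.2. Existence of strongly additively faithful distributions

**Proposition 5** *Let $\kappa$ be strictly positive definite and let $\gamma>0$. Consider a finite family of routes that visits each vertex at most $m$ times in total, where $m\ge1$. There is a regular, additively Markov distribution with $m+1$ states such that*
$$\|R_{ij|S}\|>1/2-\gamma$$
*whenever a route of the family joins $i$ to $j$ and is open given $S$. If that route has no collider, then $\|R_{ij|S}\|>1-\gamma$.*

Taking one route for each d-connected triplet gives the first main result.

**Theorem 6** *Let $\lambda^*(\mathsf G)=1/2$ if $\mathsf G$ has a v-structure, and let $\lambda^*(\mathsf G)=1$ otherwise.*

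*(a) If $\lambda\ge\lambda^*(\mathsf G)$, then no distribution is $\lambda$-SAF, for any kernel.*

*(b) If $0<\lambda<\lambda^*(\mathsf G)$ and $\kappa$ is strictly positive definite, then there is a regular $\lambda$-SAF distribution with at most $k^22^k$ states, where $k$ is the number of vertices in the largest connected component of $\mathsf G$.*

Far fewer states are needed if the margin is required only on the triplets that appear in adjacency and orientation faithfulness (Ramsey, Spirtes, and Zhang, 2006). All of these have an open path with at most two edges.

**Corollary 7** *Let $\mathsf G$ have maximum degree $\Delta$, let $\kappa$ be strictly positive definite, and let $\lambda<1/2$. Some regular, additively Markov distribution with at most $2\Delta^2$ states satisfies $\|R_{ij|S}\|>\lambda$ whenever a path from $i$ to $j$ with at most two edges is open given $S$.*

## 4. The cost of a margin

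### 4.1. An operator inequality

The construction above spends new features on each triplet. We now identify families of triplets for which this cannot be avoided.

**Definition 8** *A cascade of length $N$ at $i$ is a sequence of d-connected triplets $(i,j_k,S_k)$, $k=1,\dots,N$, with the following property. For each $k<N$, some $M_k\subseteq S_{k+1}$ d-separates $i$ from every vertex of $(S_k\cup\{j_k\})\setminus M_k$.*

In a cascade, each conditioning set predicts functions of $X^i$ at least as well as the previous conditioning set and its target together. The gains in prediction therefore telescope.

**Proposition 9** *For every kernel, every additively Markov distribution, and every cascade at $i$,*
$$\sum_{k=1}^NR_{ij_k|S_k}R_{ij_k|S_k}^*\le\Pi_i\Pi_{\mathsf V\setminus\{i\}}\Pi_i. \tag{3}$$

Let $\chi^2_{ab}$ be the chi-square divergence of the law of $(X^a,X^b)$ from the product of its marginals. This is the mean square contingency, whose finiteness Lee et al. use to justify their Assumption 3.

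Call estimates $\hat R_{ij|S}$ *$n$-dimensional* if, for each $i$, their ranges lie in one subspace of dimension at most $n$ that does not depend on $(j,S)$. Both estimators in Section 4 of Lee et al. are $n$-dimensional for every sample of size $n$ and every choice of tuning constants. Indeed, their ranges lie in the span of the $n$ centered kernel functions at the observed values of $X^i$.

**Corollary 10** *Suppose $\mathsf G$ has a cascade of length $N$, and $P$ is $\lambda$-SAF for some kernel and some $\lambda>0$. Then*

*(a) the number of features is at least $\lambda^2N$;*

*(b) $\sum_{a\ne b}\chi^2_{ab}\ge\sum_{a\ne b}\|\Pi_a\Pi_b\|_{\rm HS}^2\ge\lambda^2N$, where the sums run over ordered pairs;*

*(c) if $n$-dimensional estimates satisfy $\|\hat R_{ij|S}-R_{ij|S}\|\le\lambda/2$ for all triplets, then $n\ge\frac34\lambda^2N$.*

The accuracy in (c) is the relevant one for Theorem 24 of Lee et al. With threshold $\rho$, its proof requires errors below $\min(\rho,\lambda-\rho)\le\lambda/2$.

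### 4.2. Graphs with long cascades

As an example, take the DAG with edges
$$u_{t-1}\to a_t\to u_t,\qquad u_{t-1}\to b_t\leftarrow u_t,\qquad t=1,\dots,\ell.$$
It has $3\ell+1$ vertices and maximum degree at most four. For $x\in\{0,1\}^\ell$, put $S(x)=\bigcup_{t:x_t=1}\{a_t,b_t\}$. The triplet $(u_0,u_\ell,S(x))$ is d-connected: pass through $a_t$ if $x_t=0$ and through $b_t$ if $x_t=1$.

Suppose $x$ precedes $x'$ lexicographically and they first differ at $t$. Then
$$M=\{a_t\}\cup\bigcup_{s<t:\,x_s=1}\{a_s,b_s\}$$
is contained in $S(x')$. It blocks every path from $u_0$ to $u_t$ or to a later block, since such a path passes through the noncollider $a_t\in M$ or the childless collider $b_t\notin M$. These triplets therefore form a cascade of length $2^\ell$. Together with Theorem 6, this shows that for fixed $0<\lambda<1/2$ the worst DAG on $p$ vertices needs $2^{\Theta(p)}$ features.

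This example relies on many short cycles, which a sparse random graph does not have. For such graphs we need another source of cascades. Define
$$\mathrm{cl}(B)=\mathrm{An}(B\cup\mathrm{ch}(B)).$$
Call a path $\pi$ *tree-like* if the skeleton induced on $\mathrm{cl}(\pi)$ is a tree. This skeleton is always connected, so subpaths of tree-like paths are tree-like.

**Lemma 11** *If there are $N$ tree-like paths with the same first vertex and the same positive length, then $\mathsf G$ has a cascade of length $N$.*

## 5. A phase transition for random DAGs

Let $\mathsf G(p,c/p)$ contain each edge $a\to b$, $a<b$, independently with probability $c/p$, where $c>0$ is fixed. This is the graph model in the simulations of Kalisch and Bühlmann (2007) and Lee et al. (2020, Section 8.1). We say that an event holds *with high probability* if its probability tends to one as $p\to\infty$.

We first show that small sets have few relatives. Put $\mathrm{rel}(B)=\mathrm{An}(B)\cup\mathrm{De}(B)$, write $\mathrm{rel}^k$ for the $k$-fold iterate, and let $\alpha=(7/8)^4$. Note that $\alpha>1/2$.

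**Lemma 12** *There is $C_0=C_0(c)$ such that, with high probability, $|\mathrm{rel}^4(B)|\le C_0\,p\,(|B|/p)^\alpha$ for all $B\subseteq\mathsf V$.*

Next we find one long tree-like path that avoids a random set of vertices. A fixed long path is exponentially unlikely to avoid that set, so there must be exponentially many paths to choose from.

**Lemma 13** *Let $c>1$. There are $\epsilon,\eta\in(0,1)$ with the following property. Mark each vertex with probability $\epsilon$, independently of the other marks and of the graph. Then, with high probability, some tree-like path has at least $\eta p$ vertices, none of them marked.*

These lemmas give the second main result.

**Theorem 14** *Let $\mathsf G=\mathsf G(p,c/p)$.*

*(a) If $c<1$, there is $C=C(c)$ such that the following holds with high probability. For every strictly positive definite kernel and every $0<\lambda<1/2$, some regular distribution with at most $p^C$ states is $\lambda$-SAF.*

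*(b) If $c>1$, there is $\delta=\delta(c)>0$ such that the following holds with high probability. For every kernel, every $\lambda>0$, and every $\lambda$-SAF distribution, the three conclusions of Corollary 10 hold with $N$ replaced by $e^{\delta p}$.*

In (b), the kernel, the distribution, and $\lambda$ may all be chosen after the graph is seen. A polynomial kernel of degree $m$ has at most $m$ features, so it requires $\lambda\le\sqrt m\,e^{-\delta p/2}$.

A richer kernel does not help if the bivariate marginals are well behaved. Suppose each has density at most $M$ with respect to the product of its marginals. Then $\chi^2_{ab}\le M$, and so every kernel requires
$$\lambda\le p\sqrt M\,e^{-\delta p/2}.$$

## 6. Margins above one half

By Theorem 6, margins above $1/2$ occur only on DAGs without v-structures. Such DAGs can have exponentially many chordless paths, so Proposition 5 can still be expensive. A cheaper construction distributes a signal among the vertices of each separator, so that a conditioning set learns almost nothing about it unless it contains a whole separator.

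**Theorem 15** *Let $1/2<\lambda<1$.*

*(a) If $\mathsf G$ has no v-structure, there are a kernel of finite rank and a regular $\lambda$-SAF distribution with at most $p^2(\log_2p+2)$ features.*

*(b) For the DAG $1\to2\to\cdots\to p$ and any kernel, every $\lambda$-SAF distribution has at least $(2\lambda-1)^2\lfloor p^2/4\rfloor$ features.*

## 7. Concluding remarks

With a strictly positive definite kernel, strong additive faithfulness can hold with any margin below $1/2$ on every DAG. On a typical sparse DAG with mean degree above one, however, a constant margin forces exponentially complex bivariate marginals. The estimators of Lee et al. then need exponentially many observations to reach the accuracy used in their uniform consistency proof.

These lower bounds concern SAF as it was defined, over all triplets. They do not show that the AF-PC algorithm of Lee et al., which inspects only some triplets, needs exponentially many observations. Corollary 7 suggests that a high-dimensional theory should start from a restricted condition.

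The distributions in Theorem 6 are additively Markov, as SAF requires. We do not claim that they are also Markov in the ordinary sense. We have not determined the best constants in the exponents, the behavior at $c=1$, or whether Theorem 15(a) holds with a strictly positive definite kernel.

## Appendix: Proofs

**Proof of Lemma 3:** Start with a d-connecting path. At each collider outside $S$, insert a round trip along a shortest directed path to $S$. This gives an open walk. Now take a shortest open walk from $i$ to $j$.

Suppose $w_s=w_t$ with $s<t$, and delete positions $s+1,\dots,t$. The shorter walk cannot be open, and only the merged position can be at fault. If $w_s\in S$, both positions were colliders and so is the merged one. Hence $w_s\notin S$ and the merged position is a collider. That is,
$$w_{s-1}\to w_s\quad\text{and}\quad w_t\leftarrow w_{t+1}.$$
If a vertex occurred three times, its middle occurrence would therefore be a collider outside $S$, which is impossible. Moreover, positions $s$ and $t$ are not colliders, so $w_s\to w_{s+1}$ and $w_{t-1}\leftarrow w_t$. A collider thus lies strictly between them. Hence the walk is a route.

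If $\mathsf G$ has no v-structure, moralization adds no edges. By the moralization criterion (Lauritzen, 1996, Proposition 3.25), d-connection then yields a path avoiding $S$. Conversely, a shortest path avoiding $S$ has no chord. It therefore has no collider and is d-connecting. □

**Proof of Lemma 4:** Write $h_{ab}=\langle z_a,z_b\rangle$ and $h_a=h_{aa}$. Let $T_v$ be the sum of the $z_a$ over the labels of $v$, so that $T_v$ takes values in $\{0,1\}$. For small $\epsilon>0$, let $\theta_v=\epsilon/2+O(\epsilon^2)$ solve
$$2\theta_v-\theta_v^2\|T_v\|^2=\epsilon.$$
For a label $a$ of $v$, put
$$y_a=\sqrt\epsilon\,(z_a-\theta_vh_aT_v),\qquad q_a=\epsilon h_a.$$
For small $\epsilon$, these $y_a$ span $K_v$. If $a$ and $b$ are both labels of $v$, then $h_{ab}=h_a1\{a=b\}$ and $\langle z_a,T_v\rangle=h_a$. Hence
$$\langle y_a,y_b\rangle=q_a1\{a=b\}-q_aq_b. \tag{4}$$

If $a$ and $b$ are labels of distinct vertices $u$ and $v$, define $q_{ab}=\langle y_a,y_b\rangle+q_aq_b$. Expanding gives
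$$q_{ab}=\epsilon h_{ab}+\epsilon^2d_{ab}+O(\epsilon^3),$$
where
$$d_{ab}=\tfrac12h_a\big(h_b-\langle T_u,z_b\rangle\big)+\tfrac12h_b\big(h_a-\langle z_a,T_v\rangle\big).$$
The two brackets are at least the masses of the configurations $\{b\}$ and $\{a\}$, respectively. So $d_{ab}>0$.

We now build a probability distribution with single-label probabilities $q_a$ and pair probabilities $q_{ab}$.

1. Start with $\epsilon\mu$ and add mass $\epsilon^3$ to every configuration.
2. Adjust the mass of each two-label configuration $\{a,b\}$ so that the configurations containing both labels have total mass $q_{ab}$. The adjustment is $\epsilon^2d_{ab}+O(\epsilon^3)>0$, and it affects no other pair.
3. Adjust the mass of each $\{a\}$ so that the configurations containing $a$ have total mass $q_a$. This changes a positive mass of order $\epsilon$ by $O(\epsilon^2)$, and it affects no pair.
4. Set the mass of the empty configuration so that the total is one. This mass is $1-O(\epsilon)$.

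For small $\epsilon$, all masses are positive. By (4) and the definition of $q_{ab}$, the centered label indicators have the same Gram matrix as the $y_a$. Mapping each $y_a$ to the corresponding centered indicator gives the isometry. □

**Proof of Proposition 5:** Create one label for each position of each route, belonging to the vertex at that position. Join consecutive positions by an edge directed as in $\mathsf G$. Add isolated labels until every vertex has $m$ labels. The resulting graph $\Gamma$ is a disjoint union of oriented paths. The labels reachable from a given label by directed paths lie in one segment or consist of that label alone. They therefore form a configuration.

Each segment has a unique *top* label, from which the whole segment is reachable. Fix $M>0$ and $\eta\in[0,1)$. Give weight $1$ to the tops of the first and last segments of each route, weight $M$ to the other tops, and weight $\eta$ to all remaining labels. Retain each edge of $\Gamma$ independently with probability $1-\eta$. The *cluster* of a label is the set of labels reachable from it through retained edges, including itself. Define
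$$\mu=\sum_o\ (\text{weight of }o)\times(\text{law of the cluster of }o).$$
For $\eta>0$, Lemma 4 applies. It thus suffices to prove the assertions with the spaces $K_v$ in place of the $L_v$.

*The Markov condition.* Let $\eta>0$, and put
$$e_b=z_b-(1-\eta)\sum_{a\to b}z_a.$$
We claim that $e_b\perp z_x$ whenever $x$ is not reachable from $b$ in $\Gamma$. In the cluster of $b$ we have $z_x=0$. In the cluster of any $o\ne b$, at most one parent of $b$ is present, because $\Gamma$ is a forest. In that cluster,
$$z_b=\sum_{a\to b}z_a1\{a\to b\text{ is retained}\},$$
and $z_az_x$ does not depend on the edges into $b$. Taking expectations and summing over $o$ proves the claim.

Let $(Y_a)$ be a centered Gaussian vector with covariances $\langle z_a,z_b\rangle$, grouped into blocks by vertex. It is nonsingular because all single-label configurations have positive mass. By the claim, each block is a linear function of its parent blocks plus a term independent of all earlier blocks. Its density therefore factorizes according to $\mathsf G$, so d-separation implies conditional independence (Lauritzen, 1996, Section 3.2.2). For Gaussian blocks, conditional independence means orthogonality of the regression residuals. Hence $R_{ij|S}=0$ for every d-separated triplet.

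*The margin.* Fix a route from $i$ to $j$ that is open given $S$. Indicators from different components of $\Gamma$ are orthogonal. On the span of this route's indicators, $\Pi_S$ is therefore the projection onto the span of its collider indicators.

First let $\eta=0$. Number the segments $0,\dots,k$, and let $\xi_t$ be the indicator that the configuration equals segment $t$. The $\xi_t$ are orthogonal, and $\nu_t=\|\xi_t\|^2$ is the weight of the top of segment $t$. The two end labels have the unit-norm indicators $\xi_0$ and $\xi_k$. The collider indicators are $\xi_{t-1}+\xi_t$ for $1\le t\le k$. Within the span of the $\xi_t$, their orthogonal complement is spanned by $\sum_t(-1)^t\xi_t/\nu_t$. Hence
$$|\langle\xi_0,(I-\Pi_S)\xi_k\rangle|=\Big(\sum_{t=0}^k\nu_t^{-1}\Big)^{-1}=\begin{cases}1,&k=0,\\ \{2+(k-1)/M\}^{-1},&k\ge1.\end{cases}$$

Choose $M$ so that the second value exceeds $1/2-\gamma$ for every route. The collider indicators of a route are linearly independent at $\eta=0$, and all inner products are continuous in $\eta$. The residual inner product of the normalized end indicators is therefore continuous at $\eta=0$. So the required strict inequalities hold for all small $\eta>0$. □

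**Proof of Theorem 6:** (a) The bound $1$ follows from (1). Let $i\to v\leftarrow j$ be a v-structure with $i<j$, and put $S=\mathrm{pa}(j)$. Then $(i,j,S)$ is d-separated, while $(i,j,S\cup\{v\})$ is d-connected.

Suppose $P$ is additively Markov. For unit vectors $f\in L_i$ and $g\in L_j$, the residuals $f'=(I-\Pi_S)f$ and $g'=(I-\Pi_S)g$ are orthogonal. By (2),
$$\langle f,(I-\Pi_{S\cup\{v\}})g\rangle=\langle f',(I-\Pi_{S\cup\{v\}})g'\rangle\le1/2.$$
Thus $\|R_{ij|S\cup\{v\}}\|\le1/2$.

(b) For each d-connected triplet contained in a single component of $\mathsf G$, choose a route by Lemma 3. Choose it without colliders if $\mathsf G$ has no v-structure. Conditioning on vertices in other components affects neither d-connection nor openness, so these routes serve all d-connected triplets. Each vertex is visited at most $2\binom k22^{k-2}<k^22^k$ times. Apply Proposition 5 with $\gamma=\lambda^*(\mathsf G)-\lambda$. □

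**Proof of Corollary 7:** Apply Proposition 5 to all paths with one or two edges, each taken in one direction. A vertex lies on at most $\Delta+\binom\Delta2+\Delta(\Delta-1)\le2\Delta^2-1$ of them. □

**Proof of Proposition 9:** Put $Q(A)=\Pi_i\Pi_A\Pi_i$, which is increasing in $A$. Since $(I-\Pi_S)\Pi_j=(\Pi_{S\cup\{j\}}-\Pi_S)\Pi_j$, we have
$$R_{ij|S}R_{ij|S}^*\le Q(S\cup\{j\})-Q(S). \tag{5}$$

Let $A_k=S_k\cup\{j_k\}$. For $f\in L_i$, the additive Markov condition makes $(I-\Pi_{M_k})f$ orthogonal to $L_{A_k\cup M_k}$. Hence
$$Q(A_k)\le Q(A_k\cup M_k)=Q(M_k)\le Q(S_{k+1}).$$
Summing (5) along the cascade gives the upper bound $Q(A_N)-Q(S_1)\le Q(\mathsf V\setminus\{i\})$. □

**Proof of Corollary 10:** Let $B=\mathsf V\setminus\{i\}$. Taking traces in (3) gives
$$\lambda^2N\le\mathrm{tr}(\Pi_i\Pi_B\Pi_i)\le\dim L_i,$$
which proves (a).

For (b), let $J:\bigoplus_{b\in B}L_b\to L_2(P)$ add the components, and put $A=JJ^*=\sum_{b\in B}\Pi_b$. If $J=U|J|$ is the polar decomposition, then $\Pi_B-A=U(I-J^*J)U^*$. Hence
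$$\|\Pi_B-A\|_{\rm HS}^2\le\|I-J^*J\|_{\rm HS}^2=\sum_{a,b\in B,\ a\ne b}\|\Pi_a\Pi_b\|_{\rm HS}^2.$$
Also $\Pi_B\le\Pi_B+A^2=2A+(\Pi_B-A)^2$. Therefore
$$\mathrm{tr}(\Pi_i\Pi_B\Pi_i)\le2\sum_{b\in B}\|\Pi_b\Pi_i\|_{\rm HS}^2+\|\Pi_B-A\|_{\rm HS}^2\le\sum_{a\ne b}\|\Pi_a\Pi_b\|_{\rm HS}^2.$$

Suppose $\chi^2_{ab}<\infty$, and let $r$ be the density of $(X^a,X^b)$ with respect to the product of its marginals. In orthonormal bases of $L_a$ and $L_b$, the matrix entries of $\Pi_a\Pi_b$ are the coefficients of $r-1$ in the product system. Bessel's inequality gives $\|\Pi_a\Pi_b\|_{\rm HS}^2\le\chi^2_{ab}$.

For (c), let $\hat\Pi$ project onto the subspace containing the ranges of the estimates at $i$. Let $R$ be an operator of the cascade. Then $\|(I-\hat\Pi)R\|\le\lambda/2$. Choosing a unit vector $g$ with $\|Rg\|>\lambda$ gives $\|\hat\Pi Rg\|^2\ge3\lambda^2/4$. Summing over the cascade and using (3), we obtain
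$$\tfrac34\lambda^2N\le\sum_R\mathrm{tr}(\hat\Pi RR^*\hat\Pi)\le\mathrm{tr}\,\hat\Pi\le n.\qquad\square$$

**Proof of Lemma 11:** For a neighbor $w$ of $v$, put
$$b(v,w)=(\{w\}\cup\mathrm{pa}(w))\setminus\{v\}.$$
Let $\pi=(v_0,\dots,v_\ell)$ be one of the paths, with $v_0=i$. For $0\le t<\ell$, let $S_t(\pi)$ be the union of

- the sets $b(v_t,w)$, over all neighbors $w$ of $v_t$ with $w>v_{t+1}$, other than $v_{t-1}$ when $t>0$;
- the set $\{v_t\}$, if $v_t$ is a collider on $\pi$.

Put $S(\pi)=\bigcup_tS_t(\pi)$. All these sets lie in the tree on $\mathrm{cl}(\pi)$. Each set $b(v_t,w)$ used here lies in a branch at $v_t$ that contains no vertex of $\pi$. Thus $S(\pi)$ meets $\pi$ exactly in its colliders, and $(i,v_\ell,S(\pi))$ is d-connected.

List the paths in decreasing lexicographic order. Suppose $\pi$ precedes $\pi'$ and they first differ at position $t+1$, so that $w=v_{t+1}>v'_{t+1}$. Define
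$$M=S_0(\pi)\cup\dots\cup S_t(\pi)\cup b(v_t,w).$$

We first check that $M\subseteq S(\pi')$. For $s<t$ we have $S_s(\pi)=S_s(\pi')$. Every set $b(v_t,\cdot)$ used in $M$ is also used in $S_t(\pi')$. If $v_t$ is a collider on $\pi$, then $v'_{t+1}<w<v_t$, so it is also a collider on $\pi'$.

Now let $z\in(S(\pi)\cup\{v_\ell\})\setminus M$. The set $\mathrm{cl}(\pi)$ is ancestral and contains $i$, $z$, and $M$. The only path that could d-connect $i$ to $z$ given $M$ is therefore the path in its tree. Since $z$ lies in the branch at $v_t$ containing $w$, and $z\ne w$, this path contains consecutive vertices $v_t,w,x$.

If $w\to x$, then $w$ is a noncollider in $M$. If $x\to w$, then $x\in M$, so $x\ne z$ and $x$ is a noncollider in $M$. In both cases the path is blocked. The triplets therefore form a cascade. □

**Proof of Lemma 12:** Fix $B$ with $|B|=b\ge1$. Start with $A=B$, scan $x=p,p-1,\dots,1$, and add $x$ to $A$ if it has a child in $A$. The final set is $\mathrm{An}(B)$. Given the past, a step increases $|A|$ by one with probability at most $c|A|/p$. For $0<\theta\le1$ we have $e^\theta-1\le2\theta$, so
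$$E\big(e^{\theta|A_{\rm new}|}\mid\text{past}\big)\le e^{\theta(1+2c/p)|A|}.$$
Take $\theta=e^{-2c}$, so that $\theta(1+2c/p)^p\le1$. Iterating gives $Ee^{\theta|\mathrm{An}(B)|}\le e^b$. Hence
$$\Pr\{\theta|\mathrm{An}(B)|>3b\log(ep/b)\}\le(ep/b)^{-2b}.$$

There are at most $(ep/b)^b$ sets of size $b$. The sum $\sum_{b=1}^p(ep/b)^{-b}$ tends to zero, because its $b$th term is at most $e^{-b}$ and tends to zero. Reversing the vertex order gives the same bound for descendants.

Since $x\log(e/x)\le8x^{7/8}$ on $(0,1]$, with high probability
$$|\mathrm{rel}(B)|/p\le48e^{2c}(|B|/p)^{7/8}\quad\text{for all }B.$$
Applying this four times proves the lemma with $C_0=(48e^{2c})^4$. □

**Proof of Lemma 13:** Choose $\gamma\in(0,1)$ with $c(1-\gamma)^2>1$. Since $2\alpha>1$, we can then choose $\beta\in(0,\gamma)$ so small that
$$C_0(4c\beta^2)^\alpha\le\gamma\beta/2. \tag{6}$$
Put $\epsilon=\beta^2$.

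*The exploration.* We maintain a set $W$ of discovered vertices, a rooted forest $F$ on $W$, and a stack. All are initially empty. We query pairs of vertices for an edge, each pair at most once, and only when at least one end is in $W$.

A query is *outer* if exactly one end is in $W$. If it finds an edge, the other end joins $W$ and becomes a successor of the first end in $F$. A query is *inner* if both ends are in $W$. An edge found by an inner query is called *surplus*.

To *visit* a vertex $v\in W$, do the following.

1. Query all unqueried pairs containing $v$.
2. While some $x\in W$ has an unqueried pair $\{y,x\}$ with $y<x$, query that pair.
3. If $v$ is marked, or $\mathrm{cl}(v)$ contains the head of a surplus edge, *reject* $v$. Otherwise push $v$ onto the stack.

After step 2, the set $W$ is ancestral and contains $\mathrm{cl}(v)$, and all edges with head in $W$ are known. Every vertex discovered during the visit lies in $\mathrm{cl}(v)$.

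The search proceeds as follows. If the stack is empty, add an undiscovered vertex to $W$ as a new root and visit it. Otherwise visit an unvisited successor of the top vertex, or pop that vertex if it has none. Stop after the first visit that ends with $|W|\ge\beta p$. At that time, let $\pi$ be the stack, $D$ the set of visited vertices, and $D_0$ the set of rejected vertices.

*Two deterministic facts.* First, if $\pi$ is nonempty, it is an unmarked tree-like path. It is a path in $F$ by construction. Every edge within $\mathrm{cl}(\pi)$ has its head in $\mathrm{cl}(v)$ for some $v\in\pi$. That edge was known when $v$ was pushed and was not surplus. It therefore belongs to the forest $F$.

Second,
$$W\setminus D\subseteq\mathrm{cl}(\pi)\cup\mathrm{cl}(D_0). \tag{7}$$
To see this, take $x\in W\setminus D$ and let $v$ be its nearest visited predecessor in $F$. All successors of $v$ were known at the end of its visit, and one is still unvisited. So $v$ has not been popped, and $v\in\pi\cup D_0$. An unvisited vertex acquires successors only in step 2, so its successors are parents of it in $\mathsf G$. Hence $x$ is an ancestor of a neighbor of $v$, and $x\in\mathrm{cl}(v)$.

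*Counting.* We may generate the answers to outer and inner queries from two independent sequences of independent Bernoulli$(c/p)$ variables. All remaining statements hold with high probability.

Since $\mathrm{cl}(B)\subseteq\mathrm{rel}^2(B)$, Lemma 12 shows that the last visit adds $o(p)$ vertices. Thus $|W|=\beta p+o(p)$.

Every pair consisting of a vertex in $D$ and a vertex outside $W$ was an outer query. If $|D|\ge(1-\gamma)\beta p$, there were at least $(1-\gamma)^2\beta p^2$ outer queries. That many initial terms of the outer sequence contain $c(1-\gamma)^2\beta p+o(p)$ successes. Each success discovers a new vertex, which contradicts the size of $W$. Hence
$$|W\setminus D|\ge\gamma\beta p. \tag{8}$$

There are at most $\binom{|W|}2\le\beta^2p^2$ inner queries, and so at most $2c\beta^2p$ surplus edges. At most $2\beta^2p$ vertices are marked. Let $B$ consist of the marked vertices and the heads of the surplus edges, so that $|B|\le4c\beta^2p$.

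The relation $x\in\mathrm{rel}(\{y\})$ is symmetric, so $D_0\subseteq\mathrm{rel}^2(B)$. Consequently $\mathrm{cl}(D_0)\subseteq\mathrm{rel}^4(B)$. By Lemma 12 and (6), $|\mathrm{cl}(D_0)|\le\gamma\beta p/2$. Now (7), (8), and Lemma 12 give
$$\gamma\beta p/2\le|\mathrm{cl}(\pi)|\le C_0\,p\,(|\pi|/p)^\alpha.$$
The lemma follows with $\eta=\{\gamma\beta/(2C_0)\}^{1/\alpha}$. □

**Proof of Theorem 14:** (a) For $c<1$, all components of the skeleton have $O(\log p)$ vertices with high probability (Erdős and Rényi, 1960). Apply Theorem 6(b).

(b) Take $\epsilon$ and $\eta$ from Lemma 13. Let $Z$ be the number of tree-like paths with $r=\lceil\eta p\rceil$ vertices. Given $\mathsf G$, the probability that at least one of them is unmarked is at most $Z(1-\epsilon)^r$. By Lemma 13, this conditional probability has expectation tending to one, so it exceeds $1/2$ with high probability. Hence $Z\ge e^{\epsilon\eta p}/2$.

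At least $Z/p$ of these paths have the same first vertex. By Lemma 11, for large $p$ there is a cascade of length at least $e^{\delta p}$, where $\delta=\epsilon\eta/2$. This event depends only on the graph. On it, Corollary 10 applies to all kernels, margins, and distributions. □

**Proof of Theorem 15:** (a) We first construct a nonsingular Gaussian vector with one block of coordinates for each vertex. The span of the block of $v$ will play the role of $L_v$.

*Separators.* The skeleton is chordal, since the largest vertex on a chordless cycle of length at least four would form a v-structure. The maximal cliques of each component can therefore be arranged in a tree in which the cliques containing any given vertex form a subtree (Blair and Peyton, 1993).

Fix distinct $i,j$ in one component. Take a shortest path in this tree from a clique containing $i$ to a clique containing $j$. Let $Z_1,\dots,Z_r$ be the intersections of consecutive cliques on it, where $r=0$ is allowed. Put $Z_0=\{i\}$ and $Z_{r+1}=\{j\}$. Then

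1. each $Z_t\cup Z_{t+1}$ is complete;
2. for $1\le t\le r$, the set $Z_t$ contains neither $i$ nor $j$ and meets every path between them;
3. for each vertex $v$, the set $I_v=\{1\le t\le r:v\in Z_t\}$ is an interval.

If $Z_t\subseteq Z_{t+1}$, delete $Z_{t+1}$ and renumber. This preserves all three properties. When no more deletions are possible, choose $d_t\in Z_t\setminus Z_{t+1}$ for $1\le t\le r$. By property 3 these vertices are distinct, so $r\le p-2$.

*Shares.* Partition each $I_v$ into its maximal dyadic subintervals, where a dyadic interval has the form $\{a2^h+1,\dots,(a+1)2^h\}$. There are at most two pieces of each length, and so at most $2\log_2p+2$ pieces.

For each piece $H$ of $I_v$, let $n_{v,H}$ be $N(0,M)$. Let $s_0$ be $N(0,1)$, and let the increments $s_t-s_{t-1}$, $1\le t\le r+1$, be $N(0,1/M)$. Take all these variables to be independent. Give $s_0$ to vertex $i$, give $s_{r+1}$ to $j$, and give $n_{v,H}$ to $v$. For $1\le t\le r$, give to $d_t$ the variable
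$$y_t=s_t+\sum_{(v,H):\,t\in H}n_{v,H}.$$

The assigned coordinates are an invertible linear transformation of the $s_t$ and the $n_{v,H}$. Each $s_t$ is a function of the coordinates held by $Z_t$. By property 1, the joint density factorizes over complete sets of the skeleton.

Repeat the construction independently for every pair $\{i,j\}$ in a common component. Each vertex receives at most $\binom p2(2\log_2p+3)\le p^2(\log_2p+2)$ coordinates. Factorization implies the global Markov property for the skeleton (Lauritzen, 1996, Proposition 3.8). By Lemma 3, $R_{ij|S}=0$ on all d-separated triplets.

*The margin.* Let $(i,j,S)$ be d-connected. By Lemma 3 and property 2, $S$ contains none of the sets $Z_t$. The pieces belonging to vertices outside $S$ therefore cover $\{1,\dots,r\}$. Dyadic intervals are nested or disjoint, so some family $\mathcal A$ of these pieces covers each index exactly once. Put
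$$\zeta=s_0-M^{-1}\sum_{(v,H)\in\mathcal A}n_{v,H}.$$
Then $\langle\zeta,y_t\rangle=1-1=0$ for all $t$. The variable $\zeta$ is also orthogonal to every other coordinate held by $S$. Since $\langle\zeta,s_0\rangle=1$ and $\|\zeta\|^2\le1+p/M$,
$$\|(I-\Pi_S)s_0\|^2\ge(1+p/M)^{-1}.$$
Also $\|s_{r+1}-s_0\|^2\le p/M$. Hence $\|R_{ij|S}\|\to1$ as $M\to\infty$. Fix $M$ so large that all these norms exceed $\lambda$.

*A regular distribution.* Add independent coordinates so that all blocks have the same dimension $m\le p^2(\log_2p+2)$. Let $\Sigma$ be the resulting positive definite covariance matrix. Every pair of first and second moments near $(0,\Sigma)$ belongs to a finitely supported distribution. Apply this to the vertices of a small simplex around $(0,\Sigma)$. It follows that, for some finite $\Omega\subset\mathbb R^m$, the point $(0,\Sigma)$ is interior to the convex hull of
$$\{(y,yy^{\mathsf T}):y\in\Omega^p\}.$$
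It is therefore a mixture of these points with all weights positive. Enumerate $\Omega$ as $\phi(0),\phi(1),\dots$, and use the kernel $\kappa(x,x')=\phi(x)^{\mathsf T}\phi(x')$. The mixture weights define a regular distribution whose features have covariance matrix $\Sigma$. All NACCO norms are unchanged.

(b) Put $k=\lfloor p/2\rfloor$. For $i\le k<j$, define the projections
$$A_i=\Pi_{\{1,\dots,i\}}-\Pi_{\{1,\dots,i-1\}},\qquad B_j=\Pi_{\{j,\dots,p\}}-\Pi_{\{j+1,\dots,p\}}.$$
With $S=\mathsf V\setminus\{i,\dots,j\}$, the triplet $(i,j,S)$ is d-connected. So there are unit vectors $f\in L_i$ and $g\in L_j$ with
$$\lambda<\langle f,(I-\Pi_S)g\rangle=\langle A_if,(I-\Pi_S)B_jg\rangle.$$
By (2), $\|A_iB_j\|>2\lambda-1$. The $A_i$ are mutually orthogonal, as are the $B_j$. Therefore
$$k(p-k)(2\lambda-1)^2\le\sum_{i\le k<j}\|A_iB_j\|_{\rm HS}^2=\|\Pi_{\{1,\dots,k\}}\Pi_{\{k+1,\dots,p\}}\|_{\rm HS}^2.$$
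By the additive Markov condition, the last operator equals $\Pi_k\Pi_{\{k+1,\dots,p\}}$. Its squared Hilbert–Schmidt norm is at most $\dim L_k$. Finally, $k(p-k)=\lfloor p^2/4\rfloor$. □
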